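# Whom Does a Self-Graded Majority Trust? A Sharp Factor of Two Without Ground Truth

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

When correct answers are unavailable, a voting rule can grade voters against its own earlier decisions. Guo, Li and Wei proposed such a rule: take the questions in order of decreasing consensus, decide each by weighted majority, and halve the weight of every dissenter. We determine what this rule does in a large electorate of fallible voters. We show that it ends in a dictatorship, so the conclusion of Condorcet's jury theorem fails for it. However, although the rule never sees a correct answer, in an informative electorate the dictator's odds of being right are asymptotically at least half those of the best voter. The factor of two is sharp. A lone expert in a homogeneous, better-than-chance crowd takes over if her odds are more than twice the crowd's, and loses to a lucky crowd member if they are less than twice. We also find the critical size of a group of weaker experts, and give an electorate in which adding questions lowers the rule's accuracy from 70% to 1%.

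## 2 Introduction

Weighted voting improves on simple majority when the weights reflect competence. In most collective decisions, nobody announces the correct answer afterwards, so the weights must be learned from the votes alone. Guo, Li and Wei [1] do this by treating each weighted majority outcome as if it were true. For their halving rule, they prove that a minority of infallible voters prevails over random guessers as the number of questions grows. In simulations of a related penalty rule, they observe that almost all the weight ends up on one or two above-average voters.

This observation matters because a voter who holds more than half the weight wins every later vote. She is therefore never penalized again, and no further evidence can remove her. We ask:

*If every voter is fallible, who ends up with the weight, and how much worse than the best voter can she be?*

Our main result answers this for arbitrary competence profiles, provided that the electorate is informative and competences are bounded away from 0 and 1. If the best voter has competence $p_1$, then with high probability the accuracy of the halving rule satisfies

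$$\frac{p_1}{2-p_1}-o(1)\;\le\;\text{accuracy}\;\le\;p_1+o(1).$$

Neither bound can be improved. In particular, the rule makes at most twice as many mistakes as the best voter. More generally, if dissenters' weights are multiplied by $\beta\in(0,1)$, the worst-case loss in odds is exactly the factor $\beta$.

## 3 Related Work

The closest work is [1], whose theory covers two alternatives and competences in $\{1/2,1\}$, and leaves more general competences open. Its infallible voters always agree with one another, so the selection of a single voter does not arise. The multiplicative update is due to Littlestone and Warmuth [2]. When correct answers are revealed, their halving algorithm makes at most $2.41(m^*+\log_2 n)$ mistakes on any sequence on which the best of $n$ voters makes $m^*$. Haghtalab et al. [3] use no-regret learning to weight voters, also with outside feedback. Our guarantee needs a probabilistic model, but no feedback.

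That model is the one-coin version of the model of Dawid and Skene [4]. Label-free methods for it include message passing [5], expectation maximization [6, 9], iterative weighted majority [7] and streaming estimation [8]. These methods keep revising their estimates of competence, and their analyses do not cover a multiplicative update that can lock in.

Our intuition comes from the freezing transition of Derrida's random energy model [10], studied for sums of i.i.d. random exponentials by Ben Arous et al. [11]. Past a critical time, a few lucky terms dominate such a sum. For identical voters graded against the truth, this mechanism and its critical time are classical. What we add is the analysis of self-grading, unequal competences and the dependence created by sorting, together with the sharp guarantee that results.

## 4 Model

The setting is as follows.

- There is a set $N=\{1,\dots,n\}$ of voters and there are $m$ questions. Each question has $k\ge2$ alternatives, one of them correct.
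- Voter $i$ answers correctly with probability $p_i$, and otherwise picks a uniformly random wrong alternative. All responses are independent.
- For a fixed $\delta>0$, we have $1-\delta\ge p_1\ge\dots\ge p_n\ge\delta$.
- The *error odds* of voter $i$ are $\lambda_i=(1-p_i)/p_i$. We write $x_i=\lambda_i/\lambda_1\ge1$.

We fix $k$ and let $n\to\infty$ with $m/\log n\to\infty$. The competences may depend on $n$. Logarithms are natural, and "w.h.p." means with probability tending to 1.

We call the electorate **informative** if at least one of the following holds.

- **(a)** The average competence is at least $1/k+\delta$, and $m\le e^{\delta^2n/16}$.
- **(b)** Every competence is at least $1/k+\delta$. There is no upper bound on $m$.
- **(c)** We have $\frac1n\sum_i\log\frac{(k-1)p_i}{1-p_i}\ge\delta$, and $m\ge n^3\delta^{-n}$.

Section 6.4 shows that (a) does need an upper bound on $m$.

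## 5 The Algorithm

The *consensus* of a question is the largest number of votes received by one alternative. Fix $\beta\in(0,1)$. The case $\beta=1/2$ of the following algorithm is the 1/2-penalization rule of [1].

1. Give every voter weight $w_i=1$.
2. Sort the questions by decreasing consensus, breaking ties by index.
3. For each question in turn, output the alternative with the greatest total weight, breaking ties by a fixed order of the alternatives.
4. After each output, multiply by $\beta$ the weight of every voter who disagreed with it.

The *accuracy* is the fraction of the $m$ outputs that are correct. Unanimous questions change no weights. We call the other questions **rounds**, and number them $t=1,2,\dots$ in processing order.

Let $u_i(t)$ be voter $i$'s share of the total weight after round $t$. A voter whose share exceeds $1/2$ is a **dictator**, and she remains one forever. We write $T$ for the first round after which there is a dictator, and $D$ for that voter. If there is none, $T=\infty$.

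For the analysis, let $L_i(t)$ be the number of incorrect answers given by voter $i$ in the first $t$ rounds. Her *ideal weight* $\hat w_i(t)=\beta^{L_i(t)}$ is the weight she would have if graded against the truth. Her *ideal share* $\hat u_i(t)$ is her fraction of the total ideal weight.

## 6 Theoretical Analysis

Through Section 6.3, the electorate is informative. The letters $c,C$ denote positive constants that depend only on the fixed parameters and may change between uses. The proofs are in the appendix.

### 6.1 Emergence of a Dictator

When $m$ is huge, the first rounds have very few dissenters and move the weights slowly. We therefore measure time by the number of wrong votes.

Let $h_t$ be the fraction of voters who are wrong in round $t$. Cut the rounds into consecutive **blocks**, ending each block as soon as its values $h_t$ sum to at least 1. Each such sum is at most 2. Let $t_\ell$ be the last round of block $\ell$; we refer to this time as *checkpoint* $\ell$. Put

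$$\ell_0=\lfloor c_0\log n\rfloor,\qquad \ell_1=\lceil K\log n\rceil,$$

where $c_0<1$ is a small constant fixed in the appendix and $K\ge1$ is any constant. A question is *clear* if its correct answer receives at least $\sigma n$ more votes than every other alternative, where $\sigma=\delta/4$.

**Lemma 1.** *W.h.p. the first $\ell_1$ blocks exist, all their rounds are clear, and $t_{\ell_1}=o(m)$. Moreover, $t_{\ell_1}=O(n\log n)$, and under (a), $t_{\ell_1}=O(\log n)$.*

The *tally* of a question lists the number of votes for each alternative. In the remaining lemmas, we condition on all tallies and assume that they satisfy Lemma 1. This fixes the order and the blocks. All estimates are uniform over such tallies.

We first show that a large share soon leads to a dictatorship. For $0<\varepsilon\le1/2$, let $B_\varepsilon$ count the blocks among the first $\ell_1$ that contain a round $t$ with $\varepsilon\le\max_i u_i(t-1)\le1/2$.

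**Lemma 2.** *We have $\mathbb E B_\varepsilon\le C\varepsilon^{-C}$.*

While all shares are small, the weighted vote is reliable. Self-grading therefore stays close to ideal grading until the takeover.

**Lemma 3.** *Let $M$ be the number of incorrect outputs in rounds $t\le\min(T,t_{\ell_1})$. Then $\Pr(M>b)\le C/b+o(1)$, uniformly in $b>0$.*

It remains to produce large shares. At a given checkpoint $\ell$, write $L_i=L_i(t_\ell)$, and for $A\subseteq N$ define

$$f_i(z)=\Pr(L_i=z),\qquad F_A(z)=\sum_{i\in A}\Pr(L_i\le z).$$

We add a superscript $\ell$ when necessary. Fix $0<\rho<1/\beta$. A checkpoint is **frozen** if there are a nonempty set $A$ and an integer $z\ge0$ such that:

1. $F_A(z)\le1$;
2. $f_i(z'+1)\le\rho f_i(z')$ for all $i\in A$ and all $z'\ge z$;
3. with probability at least $1-1/\log n$, the set $A$ holds at least half the ideal weight.

At a frozen checkpoint, the voters behind the leaders are too few to make up for their lower weights.

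**Lemma 4.** *Let $\ell'\le\ell_1$. If at least $\log\log n$ checkpoints $\ell<\ell'$ are frozen, then w.h.p. $T\le t_{\ell'}$.*

**Theorem 5.** *W.h.p. a dictator emerges within $O(n\log n)$ rounds, and within $O(\log n)$ rounds under (a). The accuracy is $p_D+o(1)$ w.h.p.*

Under (a) or (b), unweighted plurality has accuracy $1-o(1)$. The self-graded rule has accuracy at most $1-\delta+o(1)$.

### 6.2 Competence of the Dictator

Call a share *negligible* if it is at most $n^{-c}$. The next lemma lets us rule out candidates by studying ideal weights alone.

**Lemma 6.** *Let $S\subseteq N$ and $\ell'\le\ell_1$. Suppose that w.h.p. every voter in $S$ has a negligible ideal share at every checkpoint $\ell_0\le\ell<\ell'$. Then $\Pr(T\le t_{\ell'},\,D\in S)\to0$.*

We can now state our main result.

**Theorem 7.** *For every fixed $\varepsilon>0$, w.h.p. $\lambda_D\le(1+\varepsilon)\lambda_1/\beta$. Consequently, w.h.p.*

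$$\frac{\beta p_1}{\beta p_1+1-p_1}-o(1)\;\le\;\text{accuracy}\;\le\;p_1+o(1).$$

To see where $\beta$ comes from, consider a large group of equally competent voters. Weighting each record by $\beta^{\text{errors}}$ has the same effect as multiplying the error odds by $\beta$. The group's weight thus sits on members whose odds look $1/\beta$ times better than they are. A member who is luckier still is outweighed by these colleagues together, so she cannot take over. A member who is only this lucky cannot beat a voter whose odds are really more than $1/\beta$ times better.

Any smaller advantage is lost to luck.

**Theorem 8.** *Suppose that $\lambda_n/\lambda_1\le R$ for a fixed $R<1/\beta$. There is $c>0$ such that, for every prescribed set $S$ of at most $n^c$ voters, w.h.p. $D\notin S$.*

In particular, take one expert among $n-1$ identical, better-than-chance voters, with odds $R$ times theirs. W.h.p. she becomes dictator if $R>1/\beta$ and does not if $R<1/\beta$, however large $m$ is. Letting $R\uparrow1/\beta$ shows that the lower bound in Theorem 7 is sharp. Identical voters attain the upper bound.

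### 6.3 Finding a Smart Crowd

Experts whose advantage is below $1/\beta$ can still win if there are enough of them. Write

$$\mathrm{KL}(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}.$$

**Theorem 9.** *Suppose that $\log m=o(n)$. Fix $0\le\gamma<1$. Let $\lfloor n^\gamma\rfloor$ experts err with a fixed probability $q_1$, and all other voters with a fixed probability $q_0$, where*

$$\tilde q:=\frac{\beta q_0}{1-q_0+\beta q_0}<q_1<q_0<1-\frac1k.$$

*Define*

$$\gamma^*=\frac{\mathrm{KL}(\tilde q\|q_1)}{\mathrm{KL}(\tilde q\|q_0)}.$$

*If $\gamma>\gamma^*$, then w.h.p. the dictator is an expert. If $\gamma<\gamma^*$, then w.h.p. she is not, and*

$$T=(1+o(1))\,\frac{\log n}{\mathrm{KL}(\tilde q\|q_0)}.$$

### 6.4 When More Questions Hurt

With enough questions, sorting ensures that the dictator is chosen on nearly unanimous ones. Whether the majority is right on those depends on the average log-odds of the voters, which may be negative even when their average competence exceeds $1/2$.

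**Corollary 10.** *Let $k=2$, $m\ge n^3\delta^{-n}$ and $\frac1n\sum_i\log\frac{p_i}{1-p_i}\le-\delta$. Then w.h.p. the dictator's odds of being correct are at most $(1+o(1))/\beta$ times those of the worst voter, and the accuracy is $p_D+o(1)$.*

## 7 Examples

The table lists limiting accuracies given by our theorems for $k=2$ and $\beta=1/2$. Simple majority has limiting accuracy 1 in every row.

| Competences | Further condition on $m$ | Limiting accuracy |
|---|---|---|
| One voter at 0.74, the rest at 0.6 | none | 0.6 |
| One voter at 0.76, the rest at 0.6 | none | 0.76 |
| $n^{0.10}$ voters at 0.7, the rest at 0.6 | $\log m=o(n)$ | 0.6 |
| $n^{0.15}$ voters at 0.7, the rest at 0.6 | $\log m=o(n)$ | 0.7 |
| 80% at 0.7, 20% at 0.01 | $\log m=o(n)$ | 0.7 |
| 80% at 0.7, 20% at 0.01 | $m\ge n^3100^n$ | 0.01 |

Doubling the odds of a voter of competence 0.6 gives competence 0.75, which separates the first two rows. In the next two, $\tilde q=1/4$ and $\gamma^*\approx0.124$. In the last two, the average competence is $0.562$, but the average log-odds are about $-0.24$.

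## 8 Conclusion

In a large fallible electorate, the self-graded halving rule acts as a procedure for choosing one voter. It makes a bounded number of mistakes on contested questions, in probability, and then hands over permanently. In an informative electorate, the chosen voter's odds are within the penalty factor of the best voter's, and this is sharp.

Our results are asymptotic. The selection takes only $\Theta(\log n)$ blocks, so convergence may be slow. We have not treated competences that approach 0 or 1, or the additive and beta-binomial updates of [1]. It would also be interesting to locate the number of questions at which the reversal in Section 6.4 occurs.

## 10 Appendix

We use two published tools.

- **Negative association.** Independent Bernoulli variables conditioned on their sum are negatively associated [12, 13]. This property is preserved by independent unions, and by taking functions of disjoint sets of variables that are all increasing or all decreasing [12]. It implies nonpositive covariances and the usual Chernoff and Hoeffding bounds [14].
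- **Darroch's theorem.** A sum of independent Bernoulli variables has a unimodal distribution whose modes lie within 1 of its mean [15].

### 10.1 Proof of Lemma 1

*Proof.* Under (a), the expected lead of the correct answer over any given wrong answer is at least $\delta n$. So is the expected number of wrong votes. By Hoeffding's inequality, each falls below $\delta n/2$ with probability at most $e^{-\delta^2n/8}$. Thus w.h.p. all $m$ questions are clear rounds with $h_t\ge\delta/2$. Blocks then have bounded length, and the claims follow.

In the remaining cases, we may assume that $m$ is at least exponential in $n$. Every round has $h_t\ge1/n$, so a block has at most $n$ rounds. It suffices to show that w.h.p. the first $n^2$ rounds exist and are clear.

Under (b), call $g$ *high* if $(1/k+\delta/2)n\le g\le n-1$. Each question has high consensus with probability $1-o(1)$, so w.h.p. the first $n^2$ rounds exist and have high consensus. Fix a high $g$, and let $n_0$ be the number of correct votes on a question. Given $n_0=g$, each wrong alternative receives a binomial number of votes with mean at most $n/k\le g-\delta n/2$. Hence

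$$\Pr(n_0=g,\text{ not clear})\le e^{-cn}\Pr(n_0=g,\text{ clear})\le e^{-cn}\Pr(\text{consensus}=g).$$

Now consider a tally of consensus $g$ in which a wrong alternative has $g$ votes and the correct one has $g'<g$. Fix the $g+g'$ voters who choose one of these two alternatives, and fix all other votes. The probability that a given subset of these voters is the correct one is proportional to the product, over that subset, of the numbers $(k-1)/\lambda_i\ge1+\delta$.

The inclusion graph between the $g'$-subsets and the $g$-subsets is regular and bipartite with equal sides, so it has a perfect matching. Exchanging the two counts therefore multiplies the probability of the tally by at least $(1+\delta)^{g-g'}$. The new tally has $n_0=g$ and consensus $g$. Either $g-g'\ge\sigma n$, or the new tally is not clear. The exchange is at most $(k-1)$-to-one, so altogether

$$\Pr(\text{not clear}\mid\text{consensus}=g)\le Ce^{-cn}.$$

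The order depends only on the consensus values. Conditioning on them and taking a union bound over $n^2$ rounds proves this case.

Under (c), a question has consensus $n-1$ with probability at least $\delta^n$. So w.h.p. the first $n^2$ rounds exist and have consensus $n-1$. The probability that exactly $n-1$ voters agree on a wrong answer is at most $Cn\prod_i\frac{1-p_i}{k-1}$. The probability that exactly $n-1$ are correct is at least $c\prod_ip_i$. The ratio is at most $Cne^{-\delta n}$, and the same union bound applies. □

### 10.2 Preliminary Estimates

From now on we condition on the tallies. The rounds remain independent. In round $t$, the set of wrong voters has size $nh_t$, with probability proportional to the product of its members' $\lambda_i$. The wrong answers are assigned uniformly within this set, subject to the tally. In particular, exchanging two voters' responses changes the probability of a response pattern by a factor of at most $\Lambda=\delta^{-2}$.

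Let $X_{it}$ indicate that voter $i$ is wrong in round $t$, and let $\pi_{it}=\mathbb EX_{it}$. The family $(X_{it})$ is negatively associated.

**One round.** Suppress $t$. For $i\ne j$,

$$\Pr(X_i=1,X_j=0)=\frac{\lambda_i}{\lambda_j}\Pr(X_j=1,X_i=0).\tag{1}$$

This gives $\pi_i\le\Lambda\pi_j$ and $1-\pi_j\le\Lambda(1-\pi_i)$. The $\pi_i$ average to $h$, and $1-h\ge1/k$ in a clear round. Therefore

$$\pi_1\le\dots\le\pi_n,\qquad \frac h\Lambda\le\pi_i\le\Lambda h,\qquad 1-\pi_i\ge\frac1{k\Lambda}.\tag{2}$$

In particular, $1-\pi_i\ge e^{-Ch}$.

Put $\theta_t=\pi_{1t}/(1-\pi_{1t})$, so that $ch_t\le\theta_t\le Ch_t$. We need the following approximation, of a kind going back to Hájek [16]:

$$\frac{\pi_{it}}{1-\pi_{it}}=\bigl(1+O(1/n)\bigr)\,x_i\theta_t.\tag{3}$$

To prove it, let $\kappa_{ij}=-\mathrm{Cov}(X_i,X_j)\ge0$. Since $\sum_jX_j$ is constant, $\sum_{j\ne i}\kappa_{ij}=\mathrm{Var}\,X_i\le\Lambda h$. For $i\ne1$, some $j\notin\{1,i\}$ thus has $\kappa_{ij}+\kappa_{1j}\le2\Lambda h/(n-2)$. Equation (1) reads

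$$\pi_i(1-\pi_j)+\kappa_{ij}=\frac{\lambda_i}{\lambda_j}\bigl(\pi_j(1-\pi_i)+\kappa_{ij}\bigr).$$

Both products are at least $ch$. So the ratio of the odds of $X_i$ and $X_j$ is $(1+O(1/n))\lambda_i/\lambda_j$. The same holds with $1$ in place of $i$, and dividing gives (3).

**One voter.** For $\ell\le\ell_1$, define

$$\mu(y)=\mu_\ell(y)=\sum_{t\le t_\ell}\frac{y\theta_t}{1+y\theta_t}.$$

All arguments $y$ below lie in a fixed compact subset of $(0,\infty)$. There, $\mu(y)\le C\ell$, and $\mu(y')-\mu(y)\ge c(y'-y)\ell$ for $y'>y$.

By (3), $\mathbb EL_i=\mu(x_i)+O(\ell/n)$. For fixed $\eta>0$, Chernoff's bound gives

$$\Pr\bigl(|L_i-\mu(x_i)|\ge\eta\ell\bigr)\le2e^{-c\ell},\tag{4}$$

where $c$ depends on $\eta$ but not on $K$.

Multiplying the odds of every $X_{it}$ by $y/x_i$ produces a sum whose distribution is proportional to $f_i(z)(y/x_i)^z$ and whose mean is $\mu(y)+o(1)$. Darroch's theorem gives

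$$
\begin{aligned}
f_i(z+1)&\ge(x_i/y)f_i(z)&&\text{if }z\le\mu(y)-3,\\
f_i(z+1)&\le(x_i/y)f_i(z)&&\text{if }z\ge\mu(y)+3.
\end{aligned}\tag{5}
$$

Suppose that $x_i\ge x$ throughout $A$, that $r\ge0$ is an integer, and that $z+r\le\mu(y)-3$. Iterating the first inequality and summing gives

$$F_A(z+r)\ge(x/y)^rF_A(z).\tag{6}$$

**Many voters.** Let $G_A(z)$ be the number of voters in $A$ with $L_i\le z$. Its mean is $F_A(z)$, and its variance is at most $F_A(z)$. For any prescribed $A$, w.h.p. the following hold for all $\ell\le\ell_1$ and $z\le\log^2n$:

$$G_A(z)\le F_A(z)\log^4n,\qquad\text{and}\qquad G_A(z)\ge\tfrac12F_A(z)\ \text{ whenever }F_A(z)\ge\log^4n.\tag{7}$$

Indeed, Markov's and Chebyshev's inequalities bound each failure probability by $4\log^{-4}n$, and there are $O(\log^3n)$ integer pairs $(\ell,z)$. Each proof uses (7) for only a bounded number of sets.

On the event (7), we have the following **outnumbering bound**. Suppose that $F_A(z+r)\ge\rho^rF_A(z)$ for a fixed $\rho>1/\beta$, where $r\ge c\log n$ and $z+r\le\log^2n$. Then any member of $A$ with exactly $z$ errors has a negligible ideal share. Her existence implies $F_A(z)\ge\log^{-4}n$, so $G_A(z+r)\ge\rho^r/(2\log^4n)$. Her share is therefore at most $2(\rho\beta)^{-r}\log^4n$.

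**Early times.** By (2), we can fix $c_0<1$ so that $\Pr(L_i(t_{\ell_0})=0)\ge n^{-0.1}$ for every $i$. Write $\hat W(t)=\sum_i\hat w_i(t)$. By (7), w.h.p.

$$\hat W(t)\ge n^{0.9}/2\quad\text{and}\quad\max_i\hat u_i(t)\le2n^{-0.9}\qquad\text{for all }t\le t_{\ell_0}.\tag{8}$$

We call the checkpoints $\ell_0\le\ell\le\ell_1$ *late*.

**Between checkpoints.** A voter's expected number of errors in a block is at most $2\Lambda$. She makes more than $\sqrt{\log n}$ of them with probability at most $Ce^{-\sqrt{\log n}}$, independently of earlier blocks.

Apply Markov's inequality to the ideal weight that such voters hold at the start of the block, and take a union bound over blocks. W.h.p. $\hat W(t_{\ell+1})\ge\frac12\beta^{\sqrt{\log n}}\hat W(t_\ell)$ for all $\ell<\ell_1$. Since weights never increase,

$$\hat u_i(t)\le n^{o(1)}\hat u_i(t_\ell)\qquad\text{for all $i$ and }t_\ell\le t\le t_{\ell+1}.\tag{9}$$

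**Actual and ideal weights.** A voter's number of penalties differs from her number of errors by at most the number of incorrect outputs. If there are at most $b$ incorrect outputs in the first $t$ rounds, then

$$\beta^{2b}\le u_i(t)/\hat u_i(t)\le\beta^{-2b}.\tag{10}$$

### 10.3 Proof of Lemma 2

*Proof.* Condition on the history before a round. Let $u$ be the shares, $i$ a heaviest voter, $v_j$ the vote of $j$, and $Y$ the output.

If $v_j=Y\ne v_i$, exchanging the votes of $i$ and $j$ leaves $Y$ the winner. Hence, for $j\ne i$ and any event $E$ determined by $Y$ and the votes of voters other than $i,j$,

$$\Pr(v_j=Y\ne v_i,\,E)\le\Lambda\Pr(v_i=Y\ne v_j,\,E).\tag{11}$$

Adding the case $v_i=v_j=Y$ gives $\Pr(v_j=Y,E)\le\Lambda\Pr(v_i=Y,E)$, which is also trivially true for $j=i$.

The winner has share at least $1/k$. Multiply the last inequality by $u_j$ and sum over $j$. Taking $E$ to be certain gives $\Pr(v_i=Y)\ge1/(k\Lambda)$. Taking $E=\{v_{j'}\ne Y\}$ for some $j'\ne i$, so that the term $j=j'$ vanishes, gives

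$$\Pr(v_{j'}\ne Y)\le k\Lambda\Pr(v_i=Y\ne v_{j'}).$$

Combining this with (11), for every $j\ne i$ we get

$$\Pr(v_i\ne v_j)\le\Pr(v_j\ne Y)+\Pr(v_j=Y\ne v_i)\le(k+1)\Lambda\Pr(v_i=Y\ne v_j).$$

The left side is at least $\pi_j(1-\pi_i)\ge ch$, by negative correlation and (2).

An incorrect output requires the wrong voters to hold at least half the weight. By Markov's inequality, it has probability at most $2\Lambda h$. Thus $\Pr(v_i\ne Y)\le3\Lambda h$. Together, these bounds give

$$\Pr(v_i=Y)\ge e^{-Ch},\qquad\Pr(v_j\ne Y\mid v_i=Y)\ge ch\quad(j\ne i).\tag{12}$$

Suppose now that $u_i\ge\varepsilon$. Define a law $Q$ for the future by conditioning each successive round on $v_i=Y$. Under $Q$, voter $i$ is never penalized and remains heaviest. The ratio $Z=\sum_{j\ne i}w_j/w_i$ starts at most $1/\varepsilon$. By (12), round $t$ multiplies it by at most $1-ch_t$ in conditional expectation.

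Run through the current block and $J=\lceil C\log(2/\varepsilon)\rceil$ further blocks. Then $\mathbb E_QZ\le1/2$, so $Q(Z<1)\ge1/2$. By (12), the true probability of each path is at least $e^{-C(2J+2)}$ times its $Q$-probability. So $i$ is dictator by the end of these blocks with probability at least $c\varepsilon^C$.

Start such an attempt at every round that qualifies for $B_\varepsilon$ and is not covered by an earlier attempt. Each attempt covers at most $J+1$ blocks, and none starts after a success. Only the last can be cut short by the end of block $\ell_1$. Hence

$$\mathbb EB_\varepsilon\le(J+1)(1+C\varepsilon^{-C}),$$

which is the stated bound after enlarging $C$. □

### 10.4 Proof of Lemma 3

*Proof.* Call a share vector $u$ *aligned* for round $t$ if $\sum_iu_i\pi_{it}\le h_t+\sigma/4$. Call the round aligned if $u(t-1)$ is aligned for it.

**Step 1: aligned rounds produce few mistakes.** In an aligned round with largest share $u^*\le1/2$, we claim that

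$$\Pr(\text{incorrect output}\mid\text{history})\le Ch\,e^{-c/u^*}.\tag{13}$$

Let $U=\sum_iu_iX_i$. If $4e\Lambda h\le1$, Chernoff's bound gives

$$\Pr(U\ge1/2)\le(2e\Lambda h)^{1/(2u^*)}\le4e\Lambda h\,2^{-1/(2u^*)},$$

which proves (13).

Otherwise $h\ge c$. Since $\sum_iu_i^2\le u^*$, Hoeffding's bound gives $U\le h+\sigma/3$ except with probability $e^{-c/u^*}$. Given the set of wrong voters, the $n_a$ supporters of a wrong alternative $a$ form a uniform subset of it. Their share is at most $Un_a/(nh)+\sigma/4$, again except with probability $e^{-c/u^*}$. On these events, the correct answer leads $a$ by at least

$$\left(1-h-\frac\sigma3\right)-\left(\frac{n_a}n+\frac\sigma3+\frac\sigma4\right)\ge\frac\sigma{12},$$

because the round is clear. This proves (13) in the second case.

Let $M'$ count the incorrect outputs in aligned rounds $t\le\min(T,t_{\ell_1})$. Group these rounds according to $u^*\in(2^{-j-1},2^{-j}]$. By (13) and Lemma 2,

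$$\mathbb EM'\le C\sum_{j\ge1}e^{-c2^j}\,\mathbb EB_{2^{-j-1}}\le C.$$

It remains to prove that $M=M'$ w.h.p.

**Step 2: early rounds are aligned.** By (2), $\mathbb E\hat w_i(t-1)$ is nonincreasing in $i$, while $\pi_{it}$ is nondecreasing with average $h_t$. Chebyshev's sum inequality gives

$$\mathbb E\sum_i\hat w_i(t-1)\pi_{it}\le h_t\,\mathbb E\hat W(t-1).$$

By Hoeffding's bound, w.h.p. both random sums are within $n^{2/3}$ of their means for all $t\le t_{\ell_0}$. With (8), this shows that the ideal shares are aligned for all these rounds.

By (13), w.h.p. no aligned round with $u^*\le2n^{-0.9}$ in the first $\ell_1$ blocks has an incorrect output. Induction on $t$ now shows that all rounds $t\le t_{\ell_0}$ are aligned and answered correctly.

**Step 3: poor voters have little ideal weight at late times.** Put $\eta=\sigma/40$, $i_0=\lceil\eta n\rceil$ and $y_j=(1+j\eta)x_{i_0}$. Define

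$$H=\{1,\dots,i_0\},\qquad\mathcal P=\{i:x_i\ge y_4\}.$$

By (2), $\pi_{i_0t}\le h_t/(1-\eta)$. By (3), every $i\notin\mathcal P$ then has

$$\pi_{it}\le\frac{1+5\eta}{1-\eta}\,h_t\le h_t+\sigma/5.$$

So any share vector that gives $\mathcal P$ a total of at most $\sigma/20$ is aligned.

Fix a late checkpoint. Let $V_y$ be a sum of independent Bernoulli variables with odds $y\theta_t$, for $t\le t_\ell$. By (3), $L_i$ is stochastically at most $V_{y_2}$ for $i\in H$, and stochastically at least $V_{y_3}$ for $i\in\mathcal P$. Direct differentiation gives

$$\frac{d}{dy}\log\Pr(V_y=z)=\frac{z-\mu(y)}y.$$

For $z\le\mu(y_2)$, the integral from $y_2$ to $y_3$ is at most $-c\ell$. Hence $F_{\mathcal P}(z)\le\eta^{-1}e^{-c\ell}F_H(z)$ for these $z$.

By (7), whenever $G_{\mathcal P}(z)\ge1$ we then have $G_H(z)\ge n^cG_{\mathcal P}(z)$. So the members of $\mathcal P$ with exactly $z$ errors have a negligible total share. There are only $O(\log n)$ such values of $z$.

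The other members of $\mathcal P$ have total ideal weight at most $n\beta^{\mu(y_2)}$. By (4) and (7), $H$ has ideal weight at least $(\eta n/4)\beta^{\mu(y_1)}$, so their share is also negligible. By (9), w.h.p. $\mathcal P$ has a negligible total ideal share throughout $t_{\ell_0}\le t\le t_{\ell_1}$.

**Step 4: all rounds up to the takeover are aligned.** W.h.p. $M'\le\sqrt{\log n}$. Suppose that $t\le\min(T,t_{\ell_1})$ is the first round that is not aligned. By Step 2, $t>t_{\ell_0}$. At most $M'$ earlier rounds have incorrect outputs. By (10) and Step 3, the actual share of $\mathcal P$ after round $t-1$ is at most $\beta^{-2M'}n^{-c}=o(1)$. Thus round $t$ is aligned, a contradiction.

Hence $M=M'$ w.h.p., and Markov's inequality finishes the proof. □

### 10.5 Proof of Lemma 4

*Proof.* Fix $b\ge2$. We first show that at a frozen checkpoint,

$$\Pr\left(\max_i\hat u_i<\frac1{2b^2}\right)\le\frac Cb+\frac1{\log n}.\tag{14}$$

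If $|A|<b$, this follows from condition 3.

Otherwise, let $z^*$ be the least integer with $F_A(z^*)\ge b$. Condition 1 gives $z^*>z$. Since $F_A(z^*-1)<b$, condition 2 gives $\sum_{i\in A}f_i(z^*-1+r)\le b\rho^r$ for $r\ge0$. Therefore $\Gamma=\sum_{i\in A}\min(1,\beta^{L_i-z^*})$ satisfies

$$\mathbb E\Gamma\le b+\sum_{r\ge1}b\rho^r\beta^{r-1}\le Cb.$$

By Chebyshev's inequality, some member of $A$ has at most $z^*$ errors with probability at least $1-1/b$. In that case,

$$\sum_{i\in A}\hat w_i\le\Gamma\max_{i\in A}\hat w_i.$$

Markov's inequality gives $\Pr(\Gamma>b^2)\le C/b$, and condition 3 now yields (14).

Apply Markov's inequality to the number of frozen checkpoints at which the event in (14) occurs, and use Lemma 3. With probability at least $1-C/b-o(1)$, we have $M\le b$, and at least half the frozen checkpoints below $\ell'$ have an ideal share of at least $1/(2b^2)$.

If also $T>t_{\ell'}$, then by (10) each such checkpoint $\ell$ makes block $\ell+1$ count towards $B_\varepsilon$, where $\varepsilon=\beta^{2b}/(2b^2)$. This forces $B_\varepsilon\ge\frac12\log\log n$, which has probability $o(1)$ by Lemma 2. Thus $\limsup_n\Pr(T>t_{\ell'})\le C/b$ for every fixed $b$, and the lemma follows. □

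### 10.6 Proof of Theorem 5

*Proof.* Choose $y<1<R$ with $\rho=R/y<1/\beta$. Let $A=\{i:x_i\le R\}$ and $z=\lceil\mu(y)\rceil+3$. Condition 2 for a frozen checkpoint follows from (5).

Choose $\eta>0$, independent of $K$, so that both $\mu(1)-\mu(y)$ and $\mu(R)-\mu(1)$ are at least $3\eta\ell$. For large $K$ and $\ell_1/2\le\ell<\ell_1$, the bound in (4) is at most $2n^{-2}$. This gives $F_A(z)\le2/n$, which is condition 1.

It also shows that, with probability at least $1-2/n$, every voter outside $A$ has at least $\eta\ell$ more errors than voter 1. These voters then have total ideal weight at most $n\beta^{\eta\ell}\hat w_1$. This is at most $\hat w_1$ for large $K$, so condition 3 holds.

By Lemma 4, w.h.p. $T\le t_{\ell_1}$. Lemma 1 gives the time bounds and $T=o(m)$. The output agrees with $D$ on all unanimous questions and in all rounds after $T$.

Finally, return to the unconditioned model. Since $m/\log n\to\infty$, Hoeffding's inequality and a union bound show that w.h.p. every voter $i$ answers a fraction $p_i+o(1)$ of the questions correctly. This applies in particular to $D$. □

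### 10.7 Proof of Lemma 6

*Proof.* By Lemma 3, w.h.p. $M\le\sqrt{\log n}$. If $T\le t_{\ell'}$, then (10) gives $\hat u_D(T)\ge\frac12\beta^{2M}=n^{-o(1)}$.

By (8), this forces $T>t_{\ell_0}$. So $t_\ell<T\le t_{\ell+1}$ for some $\ell_0\le\ell<\ell'$. By (9), $\hat u_D(t_\ell)\ge n^{-o(1)}$. This share is not negligible, so $D\notin S$. □

### 10.8 Proof of Theorem 7

*Proof.* Let $S=\{i:x_i\ge(1+\varepsilon)/\beta\}$ and $y=\sqrt{1+\varepsilon}$. At a late checkpoint, put

$$r=\left\lfloor\frac{\mu(y)-\mu(1)}4\right\rfloor\ge c\log n.$$

By (4), w.h.p. voter 1 has at most $\mu(1)+r$ errors at every late checkpoint. Consider a member of $S$ with $z$ errors.

If $z\ge\mu(1)+2r$, comparison with voter 1 shows that her ideal share is at most $\beta^r$, which is negligible.

Otherwise, $z+r\le\mu(y)-3$. Since $x_i/y\ge y/\beta$ throughout $S$, inequality (6) gives

$$F_S(z+r)\ge(y/\beta)^rF_S(z).$$

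As $y>1$, the outnumbering bound shows that her ideal share is again negligible.

Take $K$ as in the proof of Theorem 5, so that w.h.p. $T\le t_{\ell_1}$. Lemma 6 gives $D\notin S$ w.h.p. The accuracy bounds follow from Theorem 5, the identity $p_D=1/(1+\lambda_D)$, and the fact that $\varepsilon$ is arbitrary. □

### 10.9 Proof of Theorem 8

*Proof.* Choose $\beta R<y<y'<1$, and put $\rho=R/y<1/\beta$. Let $\ell^*$ be the first checkpoint at which

$$F_N^\ell\bigl(\mu_\ell(y')\bigr)<\log^4n.$$

For $\ell\le\ell_0$ we have $F_N^\ell(0)\ge n^{0.9}$, so $\ell^*>\ell_0$. By (4), $\ell^*\le\ell_1$ if $K$ is large.

We claim that every checkpoint with $\ell^*-\sqrt{\log n}\le\ell<\ell^*$ is frozen, with $A=N$ and $z=\lceil\mu_\ell(y)\rceil+3$. Condition 3 is trivial, and condition 2 follows from (5).

For condition 1, note that a voter makes no error between checkpoints $\ell$ and $\ell^*$ with probability at least $e^{-C\sqrt{\log n}}$, independently of her past. Apply (6) at checkpoint $\ell^*$, with $x=1$ and $r=\lfloor\mu_{\ell^*}(y')-3-z\rfloor\ge c\log n$. This gives

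$$F_N^\ell(z)\le e^{C\sqrt{\log n}}F_N^{\ell^*}(z)\le e^{C\sqrt{\log n}}(y')^r\log^4n\le1.$$

This proves the claim. By Lemma 4, w.h.p. $T\le t_{\ell^*}$.

At every late checkpoint $\ell<\ell^*$, the definition of $\ell^*$ and (7) supply a voter with at most $\mu_\ell(y')$ errors. On the other hand, by (4), a prescribed voter has fewer than $\mu_\ell((1+y')/2)$ errors with probability at most $n^{-c'}$, for a constant $c'>0$.

If $|S|\le n^{c'/2}$, a union bound shows that w.h.p. every member of $S$ trails the leader by at least $c\log n$ errors at all these checkpoints. Their ideal shares are negligible, and Lemma 6 completes the proof. □

### 10.10 Proof of Theorem 9

*Proof.* Let $S$ be the set of experts and $\mathcal C=N\setminus S$ the crowd. Condition (b) holds for a small enough $\delta$.

Since $\log m=o(n)$, w.h.p. every question has a fraction $q_0+o(1)$ of wrong votes. Condition on such tallies. Blocks then have bounded length. The $\pi_{it}$ average to $h_t$ and $|S|=o(n)$, so $\pi_{it}=q_0+o(1)$ on $\mathcal C$. By (3), $\pi_{it}=q_1+o(1)$ on $S$.

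Consider checkpoints $t=t_\ell=\tau\log n$ with $\tau$ between two positive constants; these include all late checkpoints. Put $I_j(\xi)=\mathrm{KL}(\min(\xi,q_j)\|q_j)$. Replacing each $\pi_{it}$ by its limit changes the probability of any one voter's record by a factor $e^{o(t)}$. The standard binomial estimates therefore give, uniformly in $\xi\in[0,1]$,

$$F_{\mathcal C}(\xi t)=n^{1-\tau I_0(\xi)+o(1)},\qquad F_S(\xi t)=n^{\gamma-\tau I_1(\xi)+o(1)}.\tag{15}$$

For $y=\xi/((1-\xi)\lambda_1)$, we have $\mu(y)=(\xi+o(1))t$ and $x_i/y=\lambda_i(1-\xi)/\xi$. For a crowd member, the last ratio equals $1/\beta$ at $\xi=\tilde q$. Thus (5), (6) and the outnumbering bound give two facts.

- **(i)** For fixed $\xi<\tilde q$, w.h.p. every crowd member with at most $\xi t$ errors has a negligible ideal share. Here we use $r=\lfloor(\tilde q-\xi)t/2\rfloor$.
- **(ii)** For fixed $\xi>\tilde q$, there is $\rho<1/\beta$ such that $f_i(z+1)\le\rho f_i(z)$ for every voter $i$ and all $z\ge\lfloor\xi t\rfloor$.

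Define

$$\phi(\xi)=\mathrm{KL}(\xi\|q_1)-\gamma\,\mathrm{KL}(\xi\|q_0).$$

This function is convex, since $\phi''(\xi)=(1-\gamma)/(\xi(1-\xi))$. We have $\phi(q_1)\le0$, strictly if $\gamma>0$. The value $\phi(\tilde q)$ has the sign of $\gamma^*-\gamma$.

**The case $\gamma>\gamma^*$.** Put $q'=(q_0+q_1)/2$. By convexity and continuity, $I_1<\gamma I_0$ on $[\xi_0,q']$ for some $0<\xi_0<\tilde q$. By compactness, there is a small $\eta>0$ such that

$$I_1(\xi-\eta)\le(\gamma-\eta)I_0(\xi)\qquad\text{for }\xi\in[\xi_0,q'].$$

Consider a crowd member with $\xi t$ errors at a late checkpoint. If $\xi<\xi_0$, fact (i) applies. If $\xi>q'$, then by (4) she trails voter 1 by at least $ct$ errors.

In the remaining case, her existence implies $\tau I_0(\xi)\le1+o(1)$, by (7) and (15). It follows that $F_S((\xi-\eta)t)\ge n^{\eta-o(1)}$. By (7), some expert has at least $\eta t$ fewer errors than she does.

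Her ideal share is negligible in every case. Theorem 5 and Lemma 6 show that w.h.p. $D\in S$.

**The case $\gamma<\gamma^*$.** By convexity and continuity, $\phi\ge c$ on $[0,\xi_3]$ for some $\xi_3\in(\tilde q,q_1)$. Choose constants

$$\tilde q<\xi_1<\xi_2<\xi_3,\qquad\frac1{I_0(\xi_1)}<\tau_1<\tau_2<\frac1{I_0(\xi_2)},$$

and take $K>\tau_2$. For $\tau\in[\tau_1,\tau_2]$, both quantities in (15) tend to zero at $\xi=\xi_1$. By (ii), these $\Theta(\log n)$ checkpoints are frozen with $A=N$. Lemma 4 gives $T\le\tau_2\log n$ w.h.p.

Consider an expert with $\xi t$ errors at a late checkpoint with $\tau\le\tau_2$. By (7) and (15), some crowd member has at most $\xi_2t$ errors. So the expert's ideal share is negligible if $\xi>\xi_3$.

If $\xi\le\xi_3$, her existence implies $\tau I_1(\xi)\le\gamma+o(1)$, and hence

$$\gamma\bigl(1-\tau I_0(\xi)\bigr)\ge\tau\phi(\xi)-o(1)\ge c.$$

This is impossible if $\gamma=0$. Otherwise, (7) and (15) show that at least $n^c$ crowd members have at most $\xi t$ errors, so her share is again negligible. By Lemma 6, w.h.p. $D\notin S$.

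Since $\xi_2$ may be arbitrarily close to $\tilde q$, we have also proved the upper bound on $T$.

For the lower bound, fix $\tau_0<1/I_0(\tilde q)$ and choose $\xi<\tilde q$ with $\tau_0I_0(\xi)<1$. At every late checkpoint with $\tau\le\tau_0$, the best crowd record has at most $\xi t$ errors, by (7) and (15). By (i), even that voter has a negligible ideal share, so every crowd member does. We have just shown the same for the experts. Lemma 6, applied to all voters, gives $T\ge\tau_0\log n-O(1)$ w.h.p. □

### 10.11 Proof of Corollary 10

*Proof.* On every question, exchange the roles of the correct and incorrect alternatives. The algorithm's behavior is unchanged, and the competences become $1-p_i$. The new electorate satisfies (c), and its best voter is the original voter $n$. Theorem 7 gives, w.h.p.,

$$\frac{p_D}{1-p_D}\le\frac{1+o(1)}\beta\cdot\frac{p_n}{1-p_n}.$$

By Theorem 5, the accuracy with respect to the exchanged answers is $1-p_D+o(1)$. The true accuracy is therefore $p_D+o(1)$. □
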